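# Sharp Coverage Fluctuations of Empirical Conformal Thresholds for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest conformal threshold for a time series is a weighted quantile of recent scores. It never consults its own errors, and dual-feedback conformal inference uses it only as a reference signal. We show that it nevertheless regulates its own coverage, and we determine how well. For stationary, geometrically mixing scores and a memory of length $w\ll T$, the number of misses in $T$ rounds is asymptotically normal with variance

$$\kappa_1\sigma^2w+\kappa_2\sigma\,T/\sqrt w .$$

Here $\sigma^2$ is the long-run variance of the misses of the population quantile, and $\kappa_1,\kappa_2$ are explicit functionals of the weights. The second term is invisible to first-order theory and dominates when $T\gg w^{3/2}$. With $w\asymp T^{2/3}$, realised coverage approaches its target at rate $T^{-2/3}$, up to logarithms under dependence. The population quantile itself achieves only $T^{-1/2}$. A finite-sample lower bound shows that no fixed recency weights improve the exponent. The cancellation is lost when feedback uses the magnitude of the error.

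## 1 Introduction

Prediction intervals for time series are usually judged by their realised coverage, the fraction of rounds in which they contain the response. Online conformal methods control this fraction by feedback: the threshold rises after a miss and falls otherwise [1, 11].

Du, Luo and Aickelin [5] recently added a second signal. Their Dynamic Dual-feedback Conformal Inference (DDCI) compares each score with an *empirical threshold* $q_t^*$, a quantile of the last $w$ scores under flat or exponential weights. It subtracts the resulting *estimated feedback* from the update. They justify this by the $O(1/w)$ variance of $q_t^*$ at a single time. However, an online update adds up its inputs, so its coverage depends on the sum of the estimated feedback over time. We therefore ask how much error the empirical threshold accumulates, and which memory makes that error smallest.

The miss count of $q_t^*$ turns out to fluctuate far less than that of the population quantile. Our contributions are as follows:

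- We find the asymptotic variance of the miss count and prove a central limit theorem, for dependent scores and general weight profiles (Theorem 4.3).
- We show that $T^{-2/3}$ is the optimal coverage rate of recency-weighted thresholds on independent scores. The lower bound is non-asymptotic and covers all non-increasing weights (Theorem 4.4 and Corollary 4.5).
- We show that a dual-feedback update with binary signals inherits this rate. Magnitude-dependent estimated feedback, including that of DDCI, accumulates variance of order at least $T$ (Proposition 4.7).

## 2 Related Work

### 2.1 Conformal Prediction

On exchangeable data, smoothed conformal prediction with a growing calibration set makes independent errors [16]. Its realised coverage therefore converges at rate $T^{-1/2}$. Faster rates can be enforced on every sequence by feedback [1, 11]. Gui, Barber and Ma [12] determine what such enforcement costs on independent data. The thresholds studied here involve no enforcement.

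### 2.2 Conformal Inference under Non-exchangeability

Barber et al. [3] introduced conformal prediction with fixed recency weights. Barber and Pananjady [4] bound the marginal coverage loss under $\beta$-mixing by deleting short blocks of scores. We use that device too, and our bounds on the mean are of the kind found in [3, 4]. Halkiewicz [13] bounds the coverage error of a rolling window by balancing estimation noise against drift. Zhai, Cheng and Wu [18] prove asymptotic normality of the realised coverage of split conformal prediction under dependence.

The closest results on moving windows come from forecast evaluation. West and McCracken [17] give a first-order theory of rolling estimation with $T/w$ bounded, and Escanciano and Olmo [7] develop such a theory for Value-at-Risk backtests. For a flat window it corresponds to our term $\frac23\sigma^2w$, which we do not claim as new. Escanciano and Pei [8] show that backtests based on the miss count are inconsistent for rolling empirical quantiles.

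The first-order variance per round vanishes as $T/w\to\infty$. What remains is a sum of dependent Bahadur–Kiefer remainders [2, 15]. To our knowledge, its law, the resulting rate and the matching lower bound are new.

## 3 Problem Setup

**Empirical Thresholds.** Let $(s_t)_{t\in\mathbb Z}$ be conformal scores, fix $\alpha\in(0,1)$, and put $p=1-\alpha$. For weights $a_j\ge0$ with $\sum_{j\ge1}a_j=1$ and a level $p_w$ near $p$, define

$$q_t^*=\min\Big\{q:\sum_{j\ge1}a_j\mathbf 1\{s_{t-j}\le q\}\ge p_w\Big\},\qquad \mathrm{err}_t^*=\mathbf 1\{s_t>q_t^*\},\qquad N_T=\sum_{t=1}^T\mathrm{err}_t^*. \tag{1}$$

The freedom in $p_w$ accommodates the usual finite-sample conformal corrections. Flat weights give the threshold of DDCI, and truncated exponential weights give that of its variant DDCI-Nex.

**Dual Feedback.** With $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$ and scores in $[-B,B]$, the DDCI update is

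$$q_{t+1}=q_t+\eta(\mathrm{err}_t-\alpha)+\eta\big(\mathcal A(s_t-q_t)-\epsilon\,\mathcal E(s_t-q_t^*)\big).$$

The term $\mathcal A$ is called the actual feedback. With the fixed normalisation analysed in [5] and the default squashing function, the estimated feedback is $\mathcal E(e)=(1-|e|/(2B))\tanh(ce)$.

## 4 Methodology

### 4.1 The Empirical Threshold as a Feedback Mechanism

We first describe the mechanism informally. The scores at or below $q_t^*$ carry weight almost exactly $p$, so

$$\alpha-\mathrm{err}_t^*\approx\mathbf 1\{s_t\le q_t^*\}-\sum_{j\ge1}a_j\mathbf 1\{s_{t-j}\le q_t^*\}.$$

Sum over $t$ and collect the terms belonging to each score. A score enters once as a test point, with weight $+1$. It then enters repeatedly as a calibration point, with total weight $-1$. If it stays on one side of the threshold, these contributions cancel.

Two groups of scores survive. About $w$ scores lie near the ends of the evaluation period. About $T/\sqrt w$ more are crossed by the moving threshold while they are in the window. These groups produce the two terms of the variance.

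### 4.2 Theoretical Analysis

All proofs are in Appendix A. Let $\beta(n)$ be the total variation distance between the joint law of $((s_t)_{t\le0},(s_t)_{t\ge n})$ and the product of its marginals.

**Assumption 4.1.** *The scores are strictly stationary with continuous distribution function $F$. With $U_t=F(s_t)$, there are $C<\infty$ and $\nu\in(0,1]$ such that:*

1. *$\beta(n)\le Ce^{-n/C}$ for all $n\ge1$;*
2. *$P(|U_0-p|\le r,\ |U_h-p|\le r)\le Cr^{1+\nu}$ for all $h\ge1$ and $r>0$;*
3. *$\sigma^2:=\sum_{h\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{U_0\le p\},\mathbf 1\{U_h\le p\})>0$.*

The second condition holds if the pairs $(U_0,U_h)$ have uniformly bounded densities near $(p,p)$. Continuous i.i.d. scores satisfy all three, with $\sigma^2=\alpha(1-\alpha)$.

**Assumption 4.2.** *The weights are indexed by an integer $w\to\infty$. They satisfy $a_j\le(C/w)e^{-j/(Cw)}$ and vanish for $j>W:=\lceil w\log^2w\rceil$. Moreover, $wa_{\lceil wx\rceil}\to K(x)$ for almost every $x>0$, and $|p_w-p|\le C/w$.*

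The profile $K$ is a probability density, which we extend by zero to $x\le0$. Put $D(x)=\|K-K(\cdot-x)\|_{L^2(\mathbb R)}$ and

$$\kappa_1=2\int_0^\infty\Big(\int_x^\infty K\Big)^2dx,\qquad \kappa_2=\sqrt{\frac2\pi}\Big(\int K(x)D(x)\,dx-\frac12\iint K(x)K(y)D(x-y)\,dx\,dy\Big).$$

#### 4.2.1 Fluctuation Law

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, $\kappa_2>0$. If $w\to\infty$, $T/w\to\infty$ and $T\le e^w$, then*

$$\operatorname{Var}(N_T)\sim v:=\kappa_1\sigma^2w+\kappa_2\sigma\frac{T}{\sqrt w},\qquad \frac{N_T-EN_T}{\sqrt v}\Rightarrow\mathcal N(0,1). \tag{2}$$

*Uniformly in $n\ge1$, $\operatorname{Var}(N_n)=O(w+n/\sqrt w)$. The bias $|E\,\mathrm{err}_t^*-\alpha|$ is at most $(\log w)^{O(1)}/w$, and it is $O(1/w)$ for i.i.d. scores.*

Serial dependence enters (2) only through $\sigma$. For comparison, the miss count of the population quantile has variance asymptotic to $\sigma^2T$.

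#### 4.2.2 Optimal Coverage Rate

Theorem 4.3 concerns weights with a single time scale. The next result also covers heavy tails, mixtures of scales and growing windows.

**Theorem 4.4.** *Let the scores be continuous and i.i.d., and fix $\gamma\in(0,1/2]$. At each time $t$, use (1) with deterministic, finitely supported weights $a_{t,1}\ge a_{t,2}\ge\cdots$ and a deterministic level $p_t\in[\gamma,1-\gamma]$. There is $c_\gamma>0$ such that, for every $T\ge1$,*

$$\max_{n\le T}\operatorname{Var}(N_n)\ge c_\gamma T^{2/3}.$$

*If the weights and level do not depend on $t$, then $\operatorname{Var}(N_T)\ge c_\gamma T^{2/3}$. In both cases they may depend on $T$.*

Combining the two theorems gives the following.

**Corollary 4.5.** *Under Assumptions 4.1 and 4.2, the choice $w\asymp T^{2/3}$ gives*

$$\big(E(N_T/T-\alpha)^2\big)^{1/2}\le T^{-2/3}(\log T)^{O(1)}.$$

*For i.i.d. scores this error is $\Theta(T^{-2/3})$, and no time-invariant rule in Theorem 4.4 achieves a smaller order.*

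**Remark 4.6.** For i.i.d. scores, take $w\asymp T^{2-2\tau}$ with $1/2<\tau\le2/3$. The realised coverage error is then of order $T^{-\tau}$. By (5) and Lemma A.2, the expected absolute errors in coverage conditional on the past sum to order $T/\sqrt w\asymp T^\tau$. These are the exponents of the optimal trade-off in [12], where decaying-step feedback is shown to pay $T^{(1+\tau)/2}$. The guarantees differ: the coverage constraint in [12] holds on every sequence, while ours holds in mean square.

#### 4.2.3 Estimated Feedback

**Proposition 4.7.** *(a) Let $s_t,q_1\in[-B,B]$, $\eta>0$ and $\epsilon\in[0,1]$. On every sequence, the binary dual-feedback update*

$$q_{t+1}=q_t+\eta(\mathrm{err}_t-\alpha)-\epsilon\eta(\mathrm{err}_t^*-\alpha)$$

*satisfies*

$$\Big|\sum_{t=1}^T(\mathrm{err}_t-\alpha)-\epsilon(N_T-\alpha T)\Big|\le1+2B/\eta.$$

*(b) Let the scores be continuous and i.i.d. with a unique $p$-quantile $\theta$, and let Assumption 4.2 hold. If $\psi$ is bounded and continuous away from $0$, then for any $T=T(w)\ge1$,*

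$$\liminf_{w\to\infty}\frac1T\operatorname{Var}\Big(\sum_{t=1}^T\psi(s_t-q_t^*)\Big)\ge E\operatorname{Var}\big(\psi(s_0-\theta)\mid\mathbf 1\{s_0>\theta\}\big).$$

Sublinear variance thus requires $\psi(s_0-\theta)$ to depend only on the sign of its argument. The DDCI function $\mathcal E$ has finite level sets on $[-2B,2B]$, so for it the lower bound is positive.

## 5 Examples

This section evaluates the asymptotic formulas and contains no simulations. The expression $v$ is minimised at $w=(\kappa_2T/(2\kappa_1\sigma))^{2/3}$, where it equals $3(\kappa_1\kappa_2^2/4)^{1/3}\sigma^{4/3}T^{2/3}$.

**Flat and Exponential Weights.** For the flat profile, $D(x)=\sqrt{2|x|}$ on $[-1,1]$. For the exponential profile, $D(x)=\sqrt{1-e^{-|x|}}$. Integration gives:

| $K(x)$, $x>0$ | $\kappa_1$ | $\kappa_2$ | Minimising $w$ | Minimum of $v$ |
|---|---|---|---|---|
| $\mathbf 1\{x\le1\}$ | $2/3$ | $4/(5\sqrt\pi)$ | $0.486\,(T/\sigma)^{2/3}$ | $0.971\,\sigma^{4/3}T^{2/3}$ |
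| $e^{-x}$ | $1$ | $\frac13\sqrt{2/\pi}$ | $0.261\,(T/\sigma)^{2/3}$ | $0.782\,\sigma^{4/3}T^{2/3}$ |

Exponential forgetting lowers the minimum by the factor $(25/48)^{1/3}$, for every process satisfying Assumption 4.1.

**Size of the Effect.** Take i.i.d. scores, $\alpha=0.1$, a flat window of length $250$, and $T=10^4$. The binomial variance is $900$. The first term of (2) is $15$ and the second is about $86$.

## 6 Conclusion

An empirical threshold offsets its own misses as they pass through its window. The leftover error obeys a two-term Gaussian law, and the best coverage rate is $T^{-2/3}$. This is a statement about stationary scores: on a strictly increasing sequence the threshold misses every time. We have not determined the optimal profile $K$ or the leading term of the bias under dependence, and our lower bound leaves non-monotone weights open.

## A Theoretical Analysis

The variables $U_t=F(s_t)$ are uniform and almost surely ordered as the scores are. Hence $\mathrm{err}_t^*=\mathbf 1\{U_t>Q_t\}$, where $Q_t$ is the $p_w$-quantile of the measure $\mu_t$ that puts mass $a_j$ at $U_{t-j}$. Let $\mathcal F_t$ be the $\sigma$-field generated by $(U_i)_{i\le t}$. Constants $C,c>0$ may change from line to line.

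### A.1 Local Estimates

The notation $\widetilde O$ hides powers of $\log w$. A quantity is *negligible* if it is $O(w^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are uniform in the time indices, so we may intersect polynomially many such events.

Put $m=\lceil\log^2w\rceil$, so that $\beta(m)$ is negligible. We use two consequences of mixing.

**(D) Decoupling.** In the expectation of a bounded function of $U_i$ and $(U_l)_{|l-i|>m}$, we may replace $U_i$ by an independent uniform variable at negligible cost. Indeed, the joint law of the distant past, $U_i$ and the distant future is within $2\beta(m)$ of the threefold product. The joint law of that past and future is within $\beta(m)$ of their product.

**(L) Long lags.** If $Z_t$ is a uniformly bounded function of $U_{t-W},\dots,U_{t+W}$, then $|\operatorname{Cov}(Z_t,Z_{t+h})|\le C\beta(h-2W)$ for $h>2W$. The sum over $h>3W$ is negligible.

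**Lemma A.1.** *Let $0\le\omega_i\le C/w$ be deterministic and supported on $W$ consecutive times. W.o.p., simultaneously for all intervals $J\subseteq[0,1]$,*

$$\Big|\sum_i\omega_i(\mathbf 1\{U_i\in J\}-|J|)\Big|=\widetilde O\big(\sqrt{|J|/w}+1/w\big).$$

*Proof.* Split the times into residue classes modulo $m$. Each class is within $W\beta(m)$ of an i.i.d. sample in total variation. Since $\sum\omega_i^2=\widetilde O(1/w)$, Bernstein's inequality with failure probability $2e^{-\log^2w}$ gives the bound for a fixed class and a fixed $J$.

Take a union bound over the classes and over intervals with endpoints in $w^{-1}\mathbb Z$. Every interval lies between two grid intervals, the inner one possibly empty, whose lengths differ by $O(1/w)$. As $\sum\omega_i=\widetilde O(1)$, the bound extends to all $J$. ∎

For a set $S$ of at most $4m+2$ times, delete their terms from $\mu_t$ without renormalising. Let $Q_t^S$ be the first point at which the remaining cumulative mass reaches $p_w$, or $1$ if there is none. Write $Q_t^i$ when $S=[i-m,i+m]$, and $Q_t^{il}$ when the neighbourhoods of both $i$ and $l$ are deleted. Put

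$$b_i=\mathbf 1\{U_i\le p\}-p,\qquad L_t=\sum_{j\ge1}a_jb_{t-j}.$$

There are deterministic $\delta=\widetilde O(1/w)$ and $\rho=\widetilde O(w^{-1/2})$ such that, w.o.p., simultaneously for all such $S$,

$$Q_t\le Q_t^S\le Q_t+\delta,\qquad |Q_t^S-p|\le\rho, \tag{3}$$

$$\mu_t[0,Q_t]=p+\widetilde O(1/w),\qquad \mu_t[Q_t,Q_t+\delta]=\widetilde O(1/w), \tag{4}$$

$$Q_t-p=-L_t+\widetilde O(w^{-3/4}). \tag{5}$$

To see this, apply Lemma A.1 to $\mu_t$. The intervals $[0,x]$ give $|Q_t-p|=\widetilde O(w^{-1/2})$. Choose $w\delta$ to be a sufficiently large power of $\log w$. Every interval of length $\delta$ then has mass at least $(4m+2)\max_j a_j$, which makes up for any deleted mass and proves (3). Such intervals also have mass $\widetilde O(1/w)$, and $\mu_t[0,Q_t)<p_w\le\mu_t[0,Q_t]$. This proves (4). Applying the lemma to the interval between $p$ and $Q_t$ gives (5).

**Lemma A.2.** *Let $f_w$ be constant on each interval $((i-1)/w,i/w]$, and let $f_w\to f$ in $L^2(\mathbb R)$. Then $w^{-1/2}\sum_if_w(i/w)b_i\Rightarrow\mathcal N(0,\sigma^2\|f\|_2^2)$, and the variances converge.*

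*Proof.* The covariances of $(b_i)$ are absolutely summable. Hence the linear maps

$$f\mapsto\sqrt w\sum_ib_i\int_{(i-1)/w}^{i/w}f$$

from $L^2(\mathbb R)$ to $L^2(P)$ are bounded uniformly in $w$. It therefore suffices to treat a fixed, compactly supported step function $f$. Convergence of the variance then follows from summability.

Convergence in law follows from the invariance principle [14]. For a bounded, centred, stationary, geometrically mixing sequence with long-run variance $\sigma^2>0$, it states that the rescaled partial sums converge to $\sigma$ times Brownian motion. ∎

### A.2 Fluctuation Law for Theorem 4.3

Put $c_0=1$ and $c_j=-a_j$ for $j\ge1$. Thus $\sum c_j=0$ and $\sum|c_j|=2$. Define

$$\xi_i(x)=\mathbf 1\{U_i\le x\}-\mathbf 1\{U_i\le p\}-(x-p),\qquad \zeta_{i,t}=\xi_i(Q_t^i).$$

We have $|\zeta_{i,t}|\le1$, and $E\zeta_{i,t}$ is negligible by (D). Because $\sum c_j=0$, the following identity is exact:

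$$\alpha-\mathrm{err}_t^*=\sum_{j\ge0}c_jb_{t-j}+\sum_{j\ge0}c_j\zeta_{t-j,t}+r_t, \tag{6}$$

$$r_t=\mu_t[0,Q_t]-p+\sum_{j\ge0}c_j\big(\xi_{t-j}(Q_t)-\zeta_{t-j,t}\big).$$

**Lemma A.3.** *$E|r_t|=\widetilde O(1/w)$, and $\operatorname{Var}(\sum_{t=1}^nr_t)=\widetilde O(1+n/w)$.*

*Proof.* By (3), w.o.p.,

$$|\xi_i(Q_t)-\zeta_{i,t}|\le\mathbf 1\{Q_t<U_i\le Q_t^i\}+\delta. \tag{7}$$

With (4), this gives $|r_t|\le\chi_t+\widetilde O(1/w)$ w.o.p., where $\chi_t=\mathbf 1\{|U_t-Q_t^t|\le\delta\}$. Up to negligible terms, (D) gives $E\chi_t\le2\delta$, and $E\chi_s\chi_t\le4\delta^2$ for $t>s+m$. Since $r_t$ is bounded, the first claim follows.

Over any block of at most $W$ times, up to a negligible term,

$$E\Big(\sum\chi_t\Big)^2\le2(2m+1)W\delta+4W^2\delta^2=\widetilde O(1).$$

So each block sum of the $r_t$ has second moment $\widetilde O(1)$. Split $[1,n]$ into blocks of length $W$, the last possibly shorter. Use Cauchy–Schwarz for blocks whose indices differ by at most three, and (L) for all other pairs. ∎

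The main step is that different scores make almost orthogonal contributions, although each affects the threshold applied to the other.

**Lemma A.4.** *Uniformly in $s$ and $t$,*

$$|E\zeta_{i,s}\zeta_{l,t}|=\begin{cases}\widetilde O(w^{-1/2}),&i=l,\\ \widetilde O(w^{-(1+\nu)/2}),&0<|i-l|\le m,\\ \widetilde O(w^{-2}),&|i-l|>m.\end{cases}$$

*Proof.* By (3), $|\zeta_{i,s}|\le\mathbf 1\{|U_i-p|\le\rho\}+\rho$ w.o.p. This and Assumption 4.1(2) give the first two cases.

For the third, put $z_i=\xi_i(Q_s^{il})$ and $z_l=\xi_l(Q_t^{il})$. Then

$$\zeta_{i,s}\zeta_{l,t}=(\zeta_{i,s}-z_i)(\zeta_{l,t}-z_l)+\zeta_{i,s}z_l+z_i\zeta_{l,t}-z_iz_l.$$

The variables $Q_s^i$, $Q_s^{il}$ and $z_l$ depend only on times more than $m$ from $i$. Also, $\xi_i(x)$ has mean zero for fixed $x$. By (D), the second and fourth terms have negligible expectation. By symmetry, so does the third.

By (3), the first term is bounded in absolute value, w.o.p., by

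$$\big(\mathbf 1\{|U_i-Q_s^{il}|\le\delta\}+\delta\big)\big(\mathbf 1\{|U_l-Q_t^{il}|\le\delta\}+\delta\big).$$

Apply (D) at $i$ and then at $l$. The expectation is at most $9\delta^2$ plus a negligible term. ∎

Collect the contributions of score $i$ in

$$Y_i=\sum_{j\ge0}c_j\zeta_{i,i+j}.$$

This sequence is stationary and bounded by $2$, with negligible mean. Each $Y_i$ depends only on $U_{i-W},\dots,U_{i+W}$.

**Lemma A.5.** *We have $\kappa_2>0$. Uniformly over finite sets $I\subset\mathbb Z$,*

$$\operatorname{Var}\Big(\sum_{i\in I}Y_i\Big)=(\kappa_2\sigma+o(1))\,|I|/\sqrt w.$$

*Proof.* Lemma A.4 and (L) give

$$\sum_{h\ne0}|\operatorname{Cov}(Y_0,Y_h)|=\widetilde O(w^{-(1+\nu)/2})=o(w^{-1/2}).$$

It remains to evaluate $EY_0^2$. Since $\sum c_j=0$, we have $Y_0=\sum_jc_j(\mathbf 1\{U_0\le Q_j^0\}-Q_j^0)$. For fixed $x_j\in[0,1]$, the formula $\min(x,y)=(x+y-|x-y|)/2$ gives

$$\int_0^1\Big(\sum_jc_j(\mathbf 1\{u\le x_j\}-x_j)\Big)^2du=-\frac12\sum_{j,k}c_jc_k|x_j-x_k|-\Big(\sum_jc_jx_j\Big)^2.$$

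Apply (D) and set $x_j=Q_j^0$. The last square is $O(\rho^2)$ w.o.p. By (3) and (5),

$$EY_0^2=\sum_{j\ge1}a_jE|L_j-L_0|-\frac12\sum_{j,k\ge1}a_ja_kE|L_j-L_k|+\widetilde O(w^{-3/4}).$$

By dominated convergence, $wa_{\lceil w\cdot\rceil}\to K$ in $L^2$. The variables $\sqrt w(L_j-L_k)$ have uniformly bounded second moments. Hence, when $j/w\to x$ and $k/w\to y$, Lemma A.2 gives

$$\sqrt w\,E|L_j-L_k|\to\sigma\sqrt{2/\pi}\,D(x-y).$$

Another application of dominated convergence yields $\sqrt w\,EY_0^2\to\kappa_2\sigma$.

For positivity, let $G_x$ be a measurable version of the integral of $K(x-\cdot)$ against Gaussian white noise. Then $E|G_x-G_y|=\sqrt{2/\pi}\,D(x-y)$, and the same expansion of the square gives

$$\kappa_2=E\int_{\mathbb R}\Big(\mathbf 1\{u\le G_0\}-\int K(x)\mathbf 1\{u\le G_x\}\,dx\Big)^2du.$$

If this vanished, then $G_x=G_0$ almost surely for $K$-almost every $x$. Thus $D(x)=0$ for some $x>0$. This is impossible, because a nonzero $L^2$ function is not periodic. ∎

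**Lemma A.6.** *If $I$ is an interval of $\widetilde O(w)$ times, then $\sum_{i\in I}Y_i=\widetilde O(w^{1/4})$ w.o.p.*

*Proof.* Write

$$\sum_{i\in I}Y_i=\sum_{i\in I}\zeta_{i,i}-\sum_t\ \sum_{i\in I,\ i<t}a_{t-i}\zeta_{i,t}.$$

Only $\widetilde O(w)$ values of $t$ contribute. For each one, (4) and (7) let us replace $\zeta_{i,t}$ by $\xi_i(Q_t)$ in the inner sum at cost $\widetilde O(1/w)$. Lemma A.1 then bounds that sum by $\widetilde O(w^{-3/4})$. This settles the double sum.

By mixing, the conditional law of $U_i$ given $\mathcal F_{i-m-1}$ has expected total variation distance at most $\beta(m)$ from the uniform law. By Markov's inequality, this distance is at most $w^{-2}$ for all $i\in I$, w.o.p. Now $Q_i^i$ is $\mathcal F_{i-m-1}$-measurable. So, w.o.p., every $\zeta_{i,i}$ has conditional mean $O(w^{-2})$ and conditional variance at most $\rho+O(w^{-2})$.

Along each residue class modulo $m+1$, the conditionally centred $\zeta_{i,i}$ are martingale differences bounded by $2$. Freedman's inequality [9] bounds the probability that their sum exceeds $x$ in absolute value, while their conditional variances total at most $V$, by $2\exp(-x^2/(2V+4x))$. Take $V=\widetilde O(\sqrt w)$ and $x=\widetilde O(w^{1/4})$ with sufficiently large logarithmic factors, and sum over the classes. ∎

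*Proof of Theorem 4.3.* Define

$$\bar a_j=\sum_{l>j}a_l,\qquad M_n=\sum_{j\ge0}\bar a_jb_{n-j},\qquad \Gamma_n=\sum_{i\le n<t}c_{t-i}\zeta_{i,t}.$$

The two sums in (6) equal $M_t-M_{t-1}$ and $Y_t+\Gamma_{t-1}-\Gamma_t$, respectively. Therefore

$$\alpha T-N_T=M_T-M_0+\sum_{i=1}^TY_i+R_T,\qquad R_T=\Gamma_0-\Gamma_T+\sum_{t=1}^Tr_t. \tag{8}$$

In $\Gamma_n$ there are at most $W$ values of $i$, each with coefficients of total absolute value at most one. Lemma A.4 gives $E\Gamma_n^2=\widetilde O(\sqrt w)$. With Lemma A.3,

$$\operatorname{Var}(R_T)=\widetilde O(\sqrt w+T/w)=o(w+T/\sqrt w).$$

By Lemma A.2, $M_0/\sqrt w\Rightarrow\mathcal N(0,\kappa_1\sigma^2/2)$ with convergence of variances, and $M_T$ has the same law as $M_0$. These facts and Lemma A.5 hold for every $T$, which proves the uniform variance bound.

**Variance asymptotics.** Now let $T/w\to\infty$. Restrict $M_T$ to lags $j\le T/2$, and restrict the sum of the $Y_i$ to $3W<i\le T-3W$, a range that may be empty. Call the results $M_T'$ and $Y'$. The omitted parts have variances $O(we^{-T/(Cw)})$ and $\widetilde O(\sqrt w)$, and both are $o(v)$.

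The variables $M_0$, $Y'$ and $M_T'$ depend on time ranges separated by at least $w$. Their joint law is therefore within $2\beta(w)$ of the product law. Their covariances are negligible, as one sees by summing the mixing bound term by term. This proves $\operatorname{Var}(N_T)\sim v$.

**Normality.** It suffices to consider subsequences on which $\operatorname{Var}(Y')/v$ converges. If the limit is zero, the claim follows from the asymptotic normality and independence of $M_0$ and $M_T'$. Otherwise $T\ge cw^{3/2}$, and we must also show that $Y'$ is asymptotically normal.

Split its range into blocks of length $n=\lceil W\log w\rceil$, separated by gaps of length $3W$. The gaps and the last incomplete block contain $o(T)$ indices, so Lemma A.5 lets us discard them. The joint law of the remaining block sums is within $T\beta(W)\to0$ of the product law, since $T\le e^w$.

By Lemma A.5, the variances of the block sums total $(\kappa_2\sigma+o(1))T/\sqrt w$. By Lemma A.6, each has fourth central moment $\widetilde O(w)$. The Lyapunov ratio is thus

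$$\widetilde O\Big(\frac{(T/n)\,w}{T^2/w}\Big)=\widetilde O(w/T)\to0.$$

Lyapunov's theorem and (8) prove (2).

**Bias.** The general bound follows by taking expectations in (6) and using Lemma A.3. For i.i.d. scores we use a swapping argument as in [3]. Put $a_{\max}=\max_ja_j$ and

$$\pi_j(x)=P\Big(\sum_{l\ne j}a_l\mathbf 1\{U_{t-l}<U_t\}<x\Big).$$

Then $\pi_j(p_w-a_{\max})\le P(U_t\le Q_t)\le\pi_j(p_w)$. Exchanging $U_t$ and $U_{t-j}$ shows that $\pi_j(x)$ is the probability that $U_{t-j}$ lies at or below the $x$-quantile of $\mu_t$. Hence $\sum_ja_j\pi_j(x)\in[x,x+a_{\max}]$ for $x\in(0,1]$. Averaging over $j$ gives $|P(U_t\le Q_t)-p_w|\le a_{\max}=O(1/w)$. ∎

### A.3 Lower Bound for Theorem 4.4

*Proof of Theorem 4.4.* Constants here depend only on $\gamma$. Put $\lambda=\gamma/16$, $\ell=\lceil T^{2/3}\rceil$ and $Z_n=n-N_n$. Markov's inequality, applied to $\mu_t[0,x]$ and $\mu_t(1-x,1]$, bounds both $P(Q_t\le x)$ and $P(Q_t>1-x)$ by $x/\gamma$. Thus

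$$P(2\lambda\le Q_t\le1-2\lambda)\ge3/4. \tag{9}$$

**Influence of one score.** Fix $i<t$, put $j=t-i$, and set

$$H_{i,t}(u)=E[Q_t\mid\mathcal F_{i-1},U_i=u].$$

With all other scores fixed, $Q_t$ is a continuous, piecewise linear function of $u$ with slopes $0$ and $1$. Apart from finitely many points, the slope is $1$ exactly when

$$\sum_{l\ne j}a_{t,l}\mathbf 1\{U_{t-l}\le u\}\in[p_t-a_{t,j},\,p_t). \tag{10}$$

Given $\mathcal F_{i-1}$, the indicators with $l>j$ are fixed, and those with $l<j$ are independent Bernoulli$(u)$ variables. The latter have weights at least $a_{t,j}$. As in Erdős's argument [6], the patterns satisfying (10) therefore form an antichain in $\{0,1\}^{j-1}$.

If an antichain has $n_k$ patterns with $k$ ones, then $\sum_kn_k/\binom{j-1}{k}\le1$ [10]. So (10) has conditional probability at most

$$\max_kP(\mathrm{Bin}(j-1,u)=k)\le C/\sqrt j\qquad\text{for }u\in[\lambda,1-\lambda].$$

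By Fubini's theorem, $H_{i,t}$ is non-decreasing and is $C/\sqrt j$-Lipschitz on this interval. Its sum over lags $j\le\ell$ is $L$-Lipschitz there, with $L=2C\sqrt\ell$.

For the longer lags, define

$$\Phi_i=\sum_{i+\ell<t\le T}\big(H_{i,t}(1-\lambda)-H_{i,t}(\lambda)\big)\ge0.$$

Call $i\in[1,T]$ *remembered* if $E\Phi_i\ge1/16$, and *forgotten* otherwise.

**Case 1: at least half the indices are forgotten.** The Doob martingale of $Z_T$ has increment $g(U_i)-\int_0^1g$ at time $i$, where

$$g(u)=\mathbf 1\{u\le Q_i\}+\sum_{i<t\le T}H_{i,t}(u).$$

Let $i$ be forgotten. By (9) and Markov's inequality, with probability at least $1/2$ we have both $\Phi_i\le1/4$ and $Q_i\in[2\lambda,1-2\lambda]$. This event lies in $\mathcal F_{i-1}$. On it, for $0<x\le h:=\min(\lambda,1/(8L))$,

$$g(Q_i-x)-g(Q_i+x)\ge1-2hL-1/4\ge1/2.$$

Pairing these points shows that $\int_0^1(g-z)^2\ge h/8$ for every constant $z$. The increment thus has variance at least $h/16$. Summing over forgotten indices gives $\operatorname{Var}(N_T)\ge Th/32\ge cT^{2/3}$.

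**Case 2: more than half the indices are remembered.** Partition $[1,T]$ into at most $2T/\ell$ intervals of length at most $\ell$. One of them contains at least $\ell/4$ remembered indices. Let $n$ be its last element. For each of these indices $i$, the function

$$u\mapsto E[Z_T-Z_n\mid U_i=u]=\sum_{n<t\le T}EH_{i,t}(u)$$

is non-decreasing. Since $n\le i+\ell$, it rises by at least $1/16$ between $\lambda$ and $1-\lambda$. Its variance is therefore at least $\lambda/512$.

Centred projections onto distinct independent coordinates are orthogonal, so $\operatorname{Var}(Z_T-Z_n)\ge c\ell$. One of $\operatorname{Var}(N_n)$ and $\operatorname{Var}(N_T)$ is then at least $c\ell/4$. This proves the first claim.

For a time-invariant rule, the mean increase $E[H_{i,t}(1-\lambda)-H_{i,t}(\lambda)]$ depends only on $t-i$. Call it $\phi_{t-i}$. In Case 2, $\sum_{\ell<j\le T}\phi_j\ge1/16$. For every $-\ell<i\le0$, the lags $t-i$ with $1\le t\le T$ include all of $(\ell,T]$. Projecting $Z_T$ onto these $\ell$ coordinates gives $\operatorname{Var}(N_T)\ge\ell\lambda/512$. Together with Case 1, this proves the second claim. ∎

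### A.4 Estimated Feedback for Proposition 4.7

*Proof of (a).* The increment of $q_t$ is $\eta\big(\mathrm{err}_t-[(1-\epsilon)\alpha+\epsilon\,\mathrm{err}_t^*]\big)$, and the bracket lies in $[0,1]$. So the increment has size at most $\eta$, is non-positive when $q_t\ge B$, and is non-negative when $q_t<-B$. By induction, $|q_t|\le B+\eta$. Summing the update gives the claim. ∎

*Proof of (b).* Fix $r>0$. Let $\varphi$ be bounded and vanish on $[\theta-r,\theta+r]$. Assume that $E\varphi(s_0)^2=1$ and that $\varphi(s_0)$ has mean zero on each side of $\theta$. Write $\Psi_T=\sum_{t=1}^T\psi(s_t-q_t^*)$ and fix $i\in[1,T]$.

Terms with $t<i$ or $t>i+W$ are independent of $s_i$. For $i<t\le i+W$, let $q^-$ and $q^+$ be the values of $q_t^*$ when $s_i$ is replaced by $-\infty$ and $+\infty$. Then $q_t^*$ is $s_i$ clipped to $[q^-,q^+]$.

By Hoeffding's inequality, both $q^-$ and $q^+$ lie in $(\theta-r,\theta+r)$ except with probability $Ce^{-cw}$. This event is determined by the scores other than $s_i$. On it, $q_t^*$ is constant as $s_i$ varies on either side of that interval. Integrating over $s_i$ gives $E[\varphi(s_i)\psi(s_t-q_t^*)]=O(e^{-cw})$.

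Hoeffding's inequality also shows that $q_i^*\to\theta$ in probability. Bounded convergence for the term $t=i$ now gives, uniformly in $i$,

$$E[\varphi(s_i)\Psi_T]\to E[\varphi(s_0)\psi(s_0-\theta)].$$

The variables $\varphi(s_i)$ are centred and orthonormal. By Bessel's inequality,

$$\liminf\frac{\operatorname{Var}(\Psi_T)}{T}\ge\big(E[\varphi(s_0)\psi(s_0-\theta)]\big)^2.$$

As $r$ varies, the admissible $\varphi$ are dense among the unit vectors of $L^2(F)$ that have mean zero on each side of $\theta$. The supremum of the right-hand side is therefore the stated conditional variance. ∎
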